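# THE ORACLE PROPERTY FOR CENSORED MIXTURES OF ACCELERATED FAILURE TIME MODELS WITH UNKNOWN ERROR DISTRIBUTIONS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known oracle property for finite mixtures of accelerated failure time models requires a parametric error family, a known number of components and a fixed number of covariates. We remove all three requirements for the regression slopes. Each component has its own unknown error distribution, with no smoothness or moment condition. Censoring is independent of the failure time and the covariates, and follow-up may be bounded. We assume sub-Gaussian, nondegenerate covariates and known bounds on the order and the slope norms. The slopes must be separated along a direction in which the covariates vary continuously, and every component must produce sufficiently early failures. With $d$ covariates, $s$ nonzero slopes and $L=\log(nd)$, a two-step estimator finds the order and has error $O(\sqrt{sL/n})$ when $sL=o(n)$. If $s^2L=o(n)$ and the nonzero slopes exceed a multiple of $\sqrt{L/n}$, it selects the variables of every component exactly. If also $sL=o(\sqrt n)$, it is asymptotically normal at rate $\sqrt n$. The main device is an alternating sum over permutations of subjects, from which the error distributions cancel. The estimator is defined by global minimization, and no fast algorithm is claimed.

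*Key words and phrases.* Finite mixture of AFT models, oracle property, right censoring, semiparametric model, variable selection.

## 1. Introduction.

Survival studies in genomics record thousands of covariates on a few hundred patients. The patients may belong to unobserved subtypes in which different covariates matter, and many are still event-free when the study ends. There is seldom a reason to trust a parametric form for the survival distribution within a subtype that is never observed separately.

Shokoohi, Khalili, Asgharian and Lin (2019) modelled such data by a finite mixture of accelerated failure time (AFT) regressions. Their Theorem 1 shows that the adaptive LASSO penalized likelihood has a $\sqrt n$-consistent local maximizer that is sparse and asymptotically normal. The number $d$ of covariates is fixed, the order $K$ and the error family are known, and the information matrix is assumed to be positive definite. They propose unspecified error distributions as an extension, and name identification under censoring as its main obstacle.

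Variable selection in uncensored parametric mixtures of regressions was studied by Khalili and Chen (2007), and in high dimension by Städler, Bühlmann and van de Geer (2010). Zhang et al. (2020) and Wang, Zhang and Mai (2023) analyze penalized EM algorithms for Gaussian errors, started near the truth. Khalili et al. (2026) allow an overspecified order when $d$ is fixed. Bussy et al. (2019) fit a parametric mixture to high-dimensional censored durations.

Unspecified errors have been treated in fixed dimension and without censoring by Hunter and Young (2012), Kitamura and Laage (2018) and Ma et al. (2021). The last paper is the closest to ours. It proves identifiability with component-specific error densities. It also proves asymptotic normality when the order is known and the errors share a smooth, compactly supported density up to scale. Under bounded follow-up, the moments and transforms of the conditional law are no longer observable, so arguments based on them do not carry over. We know of no published oracle property for mixtures of regressions with unspecified errors, even without censoring.

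We prove such a property for censored data, with $K$ unknown but bounded and $d$ possibly far larger than $n$. The conditions, C.1–C.3 below, concern boundedness, the covariate distribution, the separation of the slopes and the occurrence of early failures. The nonsingularity needed in the proof is derived from them, with constants free of $d$. The result holds for every global minimizer of our criteria. We also show that, for continuous covariates, the slopes of all components that produce failures during follow-up are identified.

Several ingredients are borrowed. Our identity (2.2) is Cramer's rule for a matrix of shift operators; the corresponding matrix of exponentials appears in Kitamura and Laage (2018). For $K=1$ it is a pairwise difference in the spirit of Honoré and Powell (1994). Removing ridge functions by differentiation goes back at least to Diaconis and Shahshahani (1984); see also Yuan (2011). We use the inverse censoring weights of Ying, Jung and Wei (1995), a penalized sieve as in Barron, Birgé and Massart (1999), and sample splitting as in Schick (1986). The last step penalizes a quadratic approximation, as in Wang and Leng (2007), and its analysis is in the spirit of Zhang and Zhang (2012).

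Section 2 gives the model, the estimator and the main theorem. Section 3 gives examples and lower bounds, and Section 4 has closing remarks. The proofs are in the Supplementary Material that follows.

## 2. Model and method.

### 2.1. *A semiparametric model for heterogeneity.*

Let $Y$ be the log failure time, $Z\in\mathbb R^d$ the covariate vector and $C$ the log censoring time. As in Shokoohi et al. (2019), $C$ is independent of $(Y,Z)$. We observe $n$ independent copies of $O=(T,\delta,Z)$, where $T=\min(Y,C)$ and $\delta=\mathbf 1\{Y<C\}$. The model is
$$
F(t\mid z):=P(Y\le t\mid Z=z)=\sum_{k=1}^K G_k(t-\beta_k^\top z),\qquad G_k=\pi_kF_k. \tag{2.1}
$$
The $\pi_k$ are mixing probabilities, and each $F_k$ is an unknown distribution on $(-\infty,\infty]$. Intercepts and scales are absorbed in $F_k$, which may have atoms, heavy tails or a cure fraction. Components with equal slopes are merged, so the $\beta_k$ are distinct. We use $G_k$ also for the associated measure.

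Write $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{Kd}$, let $\mathcal S$ be its support and let $s=|\mathcal S|$. The Euclidean norm is $|\cdot|$, and $|\cdot|_0$ counts nonzero entries. Our targets are $K$, $\mathcal S$ and $\beta$. The $\pi_k$ need not be identifiable: with bounded covariates and bounded follow-up, mass far to the right can be moved from one $G_k$ to another.

Take $K+1$ subjects, numbered $0,\dots,K$. For a permutation $\sigma$ of these numbers and $b\in\mathbb R^{Kd}$, put $u_\sigma(b)=\sum_{k=1}^Kb_k^\top Z_{\sigma(k)}$. Then
$$
\sum_\sigma \operatorname{sgn}(\sigma)\,F\big(t-u_\sigma(\beta)\mid Z_{\sigma(0)}\big)=0\qquad\text{for all }t. \tag{2.2}
$$
Indeed, the argument $t-u_\sigma(\beta)-\beta_k^\top Z_{\sigma(0)}$ of $G_k$ is unchanged when $\sigma(0)$ and $\sigma(k)$ are exchanged, while the sign is reversed. The identity involves finitely many time points, so it can be used entirely within the follow-up period.

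### 2.2. *Penalized estimation method.*

Fix a time within the follow-up period, and choose the time unit so that its logarithm is $0$. Let
$$
w(t)=\exp(t)\mathbf 1\{t\le0\},\qquad \kappa(x)=140x^3(1-x)^3\mathbf 1\{0\le x\le1\}.
$$
Both are probability densities. Convolution, denoted by $*$, acts on the time variable. Given a constant $M\ge2$, an upper bound $\bar s$ for $s$ and a constant $A\ge1$, set
$$
L=\log(nd),\qquad \lambda=A\sqrt{L/n},\qquad \mu=\sqrt{\bar sL/n}.
$$
Split the sample into two equal halves, dropping one observation if necessary. In each half, let $\hat S_C$ be the Kaplan–Meier estimator of $S_C(t)=P(C>t)$. For $t\le0$ put
$$
R_i(t)=1-\mathbf 1\{T_i>t\}/S_C(t),
$$
so that $E\{R_i(t)\mid Z_i\}=F(t\mid Z_i)$. Define $\hat R_i$ in the same way from the $\hat S_C$ of the half containing $i$, with $0/0=0$. Set $R_i=\hat R_i=0$ for $t>0$.

*Step 1: pilot fit.* Let $q=\lceil n^{1/3}\rceil$ and $\mathbb G=n^{-2}\mathbb Z\cap[-n,n]$. Consider the finite family of functions
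$$
F^\dagger(t\mid z)=\sum_{l=1}^{k}\frac1q\sum_{j=1}^q\mathbf 1\{t-b_l^\top z\ge a_{lj}\},
$$
where $1\le k\le M$, $a_{lj}\in\mathbb G$, $b_l\in\mathbb G^d$, $|b_l|\le2M$ and $|b|_0\le\bar s$. In each half, let $(\tilde K,\tilde b,\tilde F)$ minimize
$$
\frac2n\sum_i\int\{\hat R_i(t)-F^\dagger(t\mid Z_i)\}^2w(t)\,dt+\lambda^2|b|_0+\mu k. \tag{2.3}
$$
If the two orders differ, the output is arbitrary. Otherwise call their common value $\hat K$, and relabel the second pilot so that its slopes are closest to those of the first.

*Step 2: penalized alternating sums.* For a set of $\hat K+1$ subjects define
$$
\hat\rho(t;b)=\sum_\sigma\operatorname{sgn}(\sigma)(\hat R_{\sigma(0)}*\kappa)\big(t-u_\sigma(b)\big),\qquad \omega(t;b)=\min_\sigma w\big(t-u_\sigma(b)\big),
$$
$$
m_F(t;b)=\sum_\sigma\operatorname{sgn}(\sigma)(F*\kappa)\big(t-u_\sigma(b)\mid Z_{\sigma(0)}\big).
$$
Let $\mathbb U$ denote the average over all such sets in one half. Take $(\tilde b,\tilde F)$ from the other half, put $\tilde X(t)=\nabla_bm_{\tilde F}(t;\tilde b)$, and form
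$$
\tfrac12\,\mathbb U\int\big\{\hat\rho(t;\tilde b)+\tilde X(t)^\top(b-\tilde b)\big\}^2\omega(t;\tilde b)\,dt. \tag{2.4}
$$
The integrand does not depend on the ordering of the subjects. Let $Q(b)$ be the average of (2.4) over the two halves. The estimator is any global minimizer
$$
\hat\beta\in\arg\min_{|b|_0\le\bar s}\Big\{Q(b)+\sum_jp_\lambda(b_j)\Big\}, \tag{2.5}
$$
where $j$ runs over all $\hat Kd$ coordinates. The penalty is lower semicontinuous and satisfies
$$
p_\lambda(0)=0,\quad M^{-1}\min(\lambda|x|,\lambda^2)\le p_\lambda(x)\le M\lambda^2,\quad p_\lambda\text{ is constant on }\{|x|\ge M\lambda\}. \tag{2.6}
$$
For $M$ large enough, this covers SCAD [Fan and Li (2001)], MCP [Zhang (2010)] and $\lambda^2\mathbf 1\{x\ne0\}$.

### 2.3. *Large sample properties.*

The dimension and all distributions may change with $n$. The constants $M$ and $r\ge0$ in the following conditions do not.

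**C.1.** $K\le M$, $\max_k|\beta_k|\le M$ and $P(T>0)\ge1/M$. Also $E\exp\{(v^\top Z)^2/M^2\}\le2$ for all unit vectors $v$.

**C.2.** Let $V\subset\mathbb R^d$ be any subspace of dimension at most $2K$ that contains $\beta_1,\dots,\beta_K$, with orthogonal projection $P_V$. There are a vector $e\in V$ with $|e|\le1$ and a random vector $W\in V$ such that, for $U$ uniform on $[-1,1]$ and independent of $W$:

- $P(P_VZ\in\cdot)\ge M^{-1}P(W+Ue\in\cdot)$;
- $\operatorname{Var}(v^\top W)\ge|v|^2/M$ for all $v\in V$;
- $|e^\top(\beta_k-\beta_l)|\ge1/M$ for $k\ne l$;
- $|\beta_k^\top W|+|\beta_k^\top e|\le r$ almost surely, for all $k$.

**C.3.** Each $G_k$ gives mass at least $1/M$ to $[-M,\,-(2K+1)r-1/M]$.

Condition C.2 asks for one continuous direction that separates the slopes, and for nondegenerate variation in the other directions. Condition C.3 asks for early failures in each component. Section 3.1 verifies both in standard settings.

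We next define the influence function. Let $\rho(t;b)$ be $\hat\rho(t;b)$ with $R_i$ in place of $\hat R_i$. Write $\rho$ and $\omega$ for $\rho(t;\beta)$ and $\omega(t;\beta)$, and let $X=\nabla_bm_F(t;\beta)$. Put
$$
J=E\int XX^\top\omega\,dt,\qquad h=\int X\rho\,\omega\,dt,
$$
$$
\gamma(y)=E\int X\sum_\sigma\operatorname{sgn}(\sigma)\mathbf 1\{T_{\sigma(0)}>y\}\,\kappa\big(t-u_\sigma(\beta)-y\big)\,\omega\,dt.
$$
With $\Lambda_C$ the cumulative hazard of $C$, let
$$
\mathcal M(y)=\mathbf 1\{T\le y,\delta=0\}-\int_{-\infty}^y\mathbf 1\{T\ge x\}\,d\Lambda_C(x),\qquad
\zeta(y)=\int_{-\infty}^y\frac{S_C(x-)\,d\mathcal M(x)}{S_C(x)P(T\ge x)}.
$$
Finally, set
$$
\psi(O)=(K+1)E(h\mid O_0=O)-\int_{-\infty}^0\gamma(y)\frac{\zeta(y)}{S_C(y)}\,dy.
$$

**THEOREM 1.** *Assume* (2.1), (2.6) *and* C.1–C.3, *with $1\le s\le\bar s$ and $\bar sL/n\to0$. There are constants $A_0,A_1$, depending only on $M$ and $r$, such that the following holds for every fixed $A\ge A_0$, after relabelling the components. As $n\to\infty$:*

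(a) *With probability tending to one, $\hat K=K$ and $|\hat\beta-\beta|\le A_1\sqrt s\,\lambda$.*

(b) (*oracle property*) *Suppose also that $s^2L/n\to0$ and $\min_{j\in\mathcal S}|\beta_j|\ge A_1\lambda$.*

(i) *Sparsity: with probability tending to one, $\hat\beta$ has support $\mathcal S$ and equals the unpenalized minimizer of $Q$ over vectors supported on $\mathcal S$.*

(ii) *Asymptotic normality: if moreover $sL/\sqrt n\to0$, then for any nonrandom unit vectors $a\in\mathbb R^s$,*
$$
\sqrt n\,a^\top(\hat\beta-\beta)_{\mathcal S}=-\frac1{\sqrt n}\sum_{i=1}^na^\top J_{\mathcal{SS}}^{-1}\psi_{\mathcal S}(O_i)+o_p(1). \tag{2.7}
$$
*The summands are centred and their variance $\tau_n^2$ is bounded. The left side converges in law to $N(0,\tau^2)$ along any subsequence on which $\tau_n\to\tau$. If every $F_k$ has a density with Fisher information for location at most $M$, then $\tau_n$ is bounded away from zero.*

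PROOF. See Supplementary Material S3. □

The leading term of (2.7) involves only the relevant covariates, so the irrelevant ones have no first-order cost. The choice $\bar s=\lfloor\sqrt{n/L}\rfloor$ is always admissible in part (b).

**COROLLARY 1.** *Assume the conditions of Theorem* 1(b)(i), *and keep only the covariates that $\hat\beta$ selects in at least one component.*

(a) *If the method is run again on these covariates, then* (2.7) *holds provided only that $s\log n=o(\sqrt n)$.*

(b) *Suppose the model for the relevant covariates does not change with $n$ and satisfies the hypotheses of Theorem* 1 *of Shokoohi et al.* (2019). *Then their estimator, computed on the retained covariates, has all the properties stated in that theorem, including the inverse Fisher information as limiting covariance. The only restriction on $d$ is $\log d=o(n)$.*

PROOF. With probability tending to one, the retained covariates are the nonrandom set of relevant ones. Conditions C.1–C.3 pass to this subvector. Apply Theorem 1, or the cited theorem, to it. □

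Identification needs no quantitative conditions. Let $t^*=\sup\{t:P(T>t)>0\}$. Call a component *visible* if, with positive probability, a subject belongs to it and has $Y<t^*$.

**PROPOSITION 1.** *Suppose $Z$ has a density that is positive on an open set of probability one. In model* (2.1), *the law of $(T,\delta,Z)$ determines the number of visible components and their slopes.*

PROOF. See Supplementary Material S4. □

Some such restriction is necessary. If a component's failures are never observed, we may replace its error by $+\infty$ and its slope by any vector without changing the data.

## 3. Examples and lower bounds.

### 3.1. *Settings covered by the conditions.*

In both examples we assume C.1 and take the $G_k$ to be free of $n$.

*Continuous covariates.* Suppose the distances between the slopes are bounded away from zero. Suppose also that the projections $P_VZ$ have densities uniformly bounded below on a fixed ball about the origin. This holds for centred Gaussian covariates whose covariance eigenvalues are bounded above and below, as in the simulations of Shokoohi et al. (2019).

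A uniformly random unit vector of $V$ separates all the slopes by a fixed amount with positive probability. Take $e$ to be a small multiple of such a vector, and $W$ uniform on a small ball. Then C.2 holds for any $r>0$ and large $M$. Consequently C.3 reduces to $G_k((-\infty,0))>0$ for each $k$.

*Mostly discrete covariates.* Suppose the first covariate is independent of the others and has a density bounded below near zero. Suppose its $K$ coefficients are separated. The other covariates may be binary variables or genotypes, with covariance eigenvalues bounded below.

Take $e=P_V(\eta,0,\dots,0)$ for a small $\eta$. Let $W$ be the projection of $Z$ with its first coordinate replaced by an independent uniform variable on $[-\eta,\eta]$, conditioned on the projection of the remaining part having norm at most a large constant. Since fourth moments are bounded, this conditioning changes variances little. Thus C.2 holds with a finite $r$. Condition C.3 then holds whenever the errors are unbounded below, however short the follow-up. Log-normal, Weibull and log-logistic components qualify, in any combination.

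### 3.2. *Lower bounds.*

Let $d\ge n$, $2K\le s\le\sqrt d$ and $sL=o(n)$. In this range the rate in Theorem 1(a) and the signal size in Theorem 1(b) are optimal up to constants, by the usual application of Fano's inequality.

Take $Z\sim N(0,I_d)$, standard normal errors and $\pi_k=1/K$. Let $\beta_k$ have first coordinate $k$. Let its other coordinates vanish, except that those of $\beta_1$ form a vector $\theta$ with $s-K$ nonzero entries, all equal to $c\sqrt{L/n}$. These models satisfy C.1–C.3 for large $M$. Even with labels and failure times revealed, the Kullback–Leibler divergence between two samples is at most $n|\theta-\theta'|^2/2$.

Moving one entry of $\theta$ gives at least $d-s$ hypotheses with divergences at most $c^2L$. For small $c$, no procedure selects consistently among them. The Gilbert–Varshamov bound also gives $\exp(c'sL)$ supports that differ pairwise in a fixed fraction of their positions. For small $c$, every estimator therefore has error of order at least $\sqrt{sL/n}$ for some $\theta$, with probability bounded away from zero.

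## 4. Closing remarks and conclusions.

Under C.1–C.3, ignorance of the error distributions and of the order does not change the rates for estimating and selecting the slopes in the range of Section 3.2. If a parametric family is trusted, Corollary 1(b) recovers the earlier efficient limit with $\log d=o(n)$.

Our conditions are not implied by those of the parametric theorem. In particular, C.2 excludes purely discrete designs when $K\ge2$. We do not claim that (2.7) attains the semiparametric efficiency bound. The minimizations (2.3) and (2.5) are nonconvex, and the constants may grow quickly with $K$. Efficiency, fast computation and covariate-dependent censoring are not treated here.

## SUPPLEMENTARY MATERIAL

We write $x\lesssim y$ for an inequality up to a constant that depends only on $M$ and $r$. In particular, such constants do not depend on $A$. Let
$$
\|f\|^2=E\int f(t\mid Z)^2w(t)\,dt,\qquad [v]=\max_\sigma|u_\sigma(v)|.
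$$
By C.1, $[v]$ has sub-Gaussian norm $\lesssim|v|$.

### S1. Separating the components.

**LEMMA S1.** *Let $I\subset(-\infty,a)$ be a compact interval, $m\ge0$ an integer and $\eta>0$. There is $\varphi\in C_c^\infty(-\infty,a)$ such that $\int\varphi^{(m)}d\nu\ge\eta$ for every measure $\nu$ of total mass at most one with $\nu(I)\ge2\eta$.*

PROOF. By translation, take $a=0$. Choose $f_0\ge\mathbf 1_I$ in $C_c^\infty(-\infty,0)$. Choose $\chi_j$ in the same space with $\int t^i\chi_j=\mathbf 1\{i=j\}$ for $0\le i,j<m$. For $B>1$ put
$$
f(t)=f_0(t)-\sum_{j<m}\Big(\int x^jf_0(x)\,dx\Big)B^{-j-1}\chi_j(t/B).
$$
The moments of $f$ of order below $m$ vanish, so $f=\varphi^{(m)}$ with $\varphi\in C_c^\infty(-\infty,0)$. For large $B$ we have $f\ge\mathbf 1_I-\eta$. □

**LEMMA S2.** *Let $f_0,\dots,f_m$ be bounded measurable functions on $\mathbb R$. Let $\ell_0,\dots,\ell_m$ be affine functions on $\mathbb R^p$, and let $a_i\in\mathbb R^p$ satisfy $|a_i|\lesssim1$. For $\varphi\in C_c^\infty(\mathbb R)$ put*
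$$
\Phi(y,x)=\ell_0(x)f_0(y)+\sum_{i=1}^m\ell_i(x)f_i(y-a_i^\top x),\qquad N=\int_{[-1,1]^p}\int_{\operatorname{supp}\varphi}|\Phi|\,dy\,dx.
$$

(a) *If all $\ell_i=1$, then $\prod_i|a_i|\cdot|\int f_0\varphi^{(m)}|\lesssim N$.*

(b) *If $|f_0|\lesssim1$, all $|a_i|\gtrsim1$ and $|\int f_0\varphi^{(2m)}|\gtrsim1$, then $|\ell_0(0)|\lesssim N$.*

*Here the constants also depend on $m$, $p$ and $\varphi$. They are unchanged when $\varphi$ is translated.*

PROOF. We may assume that all $a_i\ne0$. The operators $D_i=|a_i|\partial_y+|a_i|^{-1}a_i^\top\nabla_x$ commute. In the sense of distributions, $D_i$ annihilates $f_i(y-a_i^\top x)$, and $D_i^2$ annihilates $\ell_i(x)f_i(y-a_i^\top x)$.

Take $j=1$ in (a) and $j=2$ in (b). For $\chi\in C_c^\infty((-1,1)^p)$ let $\Theta=\prod_iD_i^j\{\varphi(y)\chi(x)\}$. Then
$$
\Big|\iint\ell_0f_0\Theta\Big|=\Big|\iint\Phi\Theta\Big|\lesssim N.
$$
For (a), take $\int\chi=1$. Every term of $\Theta$ that contains an $x$-derivative integrates to zero, and the remaining term gives the claim.

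For (b), first take $\int\chi=0$, with $\int x\chi$ equal to each coordinate vector in turn. Again only the term without $x$-derivatives survives, which gives $|\nabla\ell_0|\lesssim N$. Next take $\int\chi=1$. This gives $|\ell_0(0)|\lesssim N+|\nabla\ell_0|$. □

**LEMMA S3.** *Let $F^\dagger(t\mid z)=\sum_{l=1}^{K^\dagger}G_l^\dagger(t-b_l^\top z)$, where $1\le K^\dagger\le K$, $|b_l|\le2M$, and the $G_l^\dagger$ are nondecreasing with values in $[0,1]$. If $\eta=\|F^\dagger-F\|$ is below a small constant, then $K^\dagger=K$ and, after relabelling, $|b-\beta|\lesssim\eta$.*

PROOF. Apply C.2 to the span of the $\beta_k$ and the $b_l$. Put
$$
N(z)=\int_{-1}^1\int|(F-F^\dagger)(t\mid z+xe)|\,w(t)\,dt\,dx,
$$
so that $EN(W)\le2M\eta$. Below, $z$ and $z'$ denote values of $W$.

*The continuous direction.* Fix $k$ and substitute $y=t-\beta_k^\top(z+xe)$. Then $F-F^\dagger$ has the form in Lemma S2(a), with $f_0=G_k$ and $m=K-1+K^\dagger\ge1$. The $a_i$ are the numbers $e^\top(\beta_l-\beta_k)$ for $l\ne k$, and the numbers $e^\top(b_l-\beta_k)$.

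By C.3 and Lemma S1, there is a fixed $\varphi\in C_c^\infty(-\infty,-r)$ with $|\int G_k\varphi^{(m)}|=|\int\varphi^{(m-1)}dG_k|\gtrsim1$. For $y$ in its support, $w(t)\gtrsim1$. Hence $\prod_l|e^\top(b_l-\beta_k)|\lesssim N(z)$, and averaging over $z$ bounds this product by a multiple of $\eta$.

The numbers $e^\top\beta_k$ are $1/M$-separated. For small $\eta$, each is within $1/(3M)$ of a different $e^\top b_l$. Thus $K^\dagger=K$, the other factors in the product are bounded below, and after relabelling
$$
|e^\top(b_k-\beta_k)|\lesssim\eta\qquad\text{for all }k. \tag{S.1}
$$

*The other directions.* Put $H_{l,z}(y)=G_l(y-\beta_l^\top z)-G_l^\dagger(y-b_l^\top z)$. Shifting a monotone $[0,1]$-valued function by $x$ changes it by at most $|x|$ in $L^1$. By (S.1), $(F-F^\dagger)(t\mid z+xe)$ therefore differs from $\sum_lH_{l,z}(t-x\beta_l^\top e)$ by $O(\eta)$ in $L^1(dt)$. For any fixed $\varphi\in C_c^\infty(-\infty,-r)$, Lemma S2(a) gives
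$$
\Big|\int H_{k,z}\,\varphi^{(K-1)}\Big|\lesssim N(z)+\eta. \tag{S.2}
$$
This holds uniformly over translations of $\varphi$ to the left by bounded amounts.

Let $\theta=(b_k-\beta_k)^\top(z-z')$, and suppose $0<|\theta|\le B$ for a constant $B$ chosen below. Exchanging $z$ and $z'$ if necessary, assume that $\alpha=b_k^\top(z-z')\ge0$. Note that $\alpha\le B+2r$. The function $G_k^\dagger$ cancels from the difference
$$
H_{k,z}(y)-H_{k,z'}(y-\alpha)=G_k(y-\beta_k^\top z)-G_k(y-\beta_k^\top z-\theta).
$$
The right side is $\theta$ times the density of the convolution of $G_k$ with the uniform law between $\beta_k^\top z$ and $\beta_k^\top z+\theta$. By C.3, this convolution gives mass at least $M^{-1}\min\{1,1/(2MB)\}$ to $[-M-r-1,\,-r-1/(2M)]$. Choose $\varphi$ by Lemma S1 and apply (S.2) twice. We obtain
$$
|\theta|\mathbf 1\{|\theta|\le B\}\lesssim N(z)+N(z')+\eta. \tag{S.3}
$$

Now let $z,z'$ be independent copies of $W$, and let $x_k=|b_k-\beta_k|\le3M$. By C.2, $E\theta^2\ge2x_k^2/M$. For $v\in V$, Jensen's inequality gives $E(v^\top W)^4\le E\{v^\top(W+Ue)\}^4\le ME(v^\top Z)^4$, so $E\theta^4\lesssim x_k^4$. For a large constant $B'$, it follows that $E\theta^2\mathbf 1\{|\theta|\le B'x_k\}\ge x_k^2/M$. Hence $E|\theta|\mathbf 1\{|\theta|\le B'x_k\}\ge x_k/(MB')$. Taking expectations in (S.3) with $B=3MB'$ gives $x_k\lesssim\eta$. □

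**LEMMA S4.** *For every unit vector $v\in\mathbb R^{Kd}$, $1\lesssim v^\top Jv\lesssim1$.*

PROOF. The upper bound follows from $|v^\top X|\lesssim[v]$ and $\int\omega\le1$.

For the lower bound, let $g_k(y)=\int\kappa(y-x)\,dG_k(x)$. Differentiate $m_F$ and pair the permutations as in (2.2). This gives
$$
v^\top X=\sum_{k=1}^K\ \sum_{\sigma:\,\sigma(0)<\sigma(k)}\operatorname{sgn}(\sigma)\,v_k^\top(Z_{\sigma(0)}-Z_{\sigma(k)})\;g_k\big(t-u_\sigma(\beta)-\beta_k^\top Z_{\sigma(0)}\big).
$$
Apply C.2 to the span of the $\beta_k$ and the $v_k$. Substitute $Z_i=W_i+x_ie$, where the $W_i$ are independent copies of $W$ and $x\in[-1,1]^{K+1}$.

Each term becomes an affine function of $x$ times a function of $t-c^\top x$. The vector $c$ has entry $e^\top\beta_k$ in position $\sigma(0)$ and entry $e^\top\beta_l$ in position $\sigma(l)$ for $l\ge1$. It determines $k$ through its repeated entry, and it then determines $\sigma$ because $\sigma(0)<\sigma(k)$. Different terms therefore have vectors $c$ at least $1/M$ apart.

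Choose $k$ with $|v_k|^2\ge1/K$. Single out the term with this $k$ and $\sigma$ the identity, and let $y$ be the argument of $g_k$ in it. By C.3, the measure with density $g_k$ has mass $\gtrsim1$ on $[-M,\,-(2K+1)r-1/(2M)]$. Lemma S1 thus supplies the $\varphi$ required in Lemma S2(b), with support in $(-\infty,-(2K+1)r)$. Since $|t-u_\sigma(\beta)-y|\le(2K+1)r$ for every $\sigma$, we have $\omega\gtrsim1$ on this support. Hence
$$
|v_k^\top(W_0-W_k)|\lesssim\int_{[-1,1]^{K+1}}\int|v^\top X|\,\omega\,dt\,dx.
$$
Square both sides, apply the Cauchy–Schwarz inequality and take expectations. By C.2, the left side is then at least $2/(MK)$, and the right side is $\lesssim M^{K+1}v^\top Jv$. □

### S2. Stochastic lemmas.

Put $\varepsilon^2=n^{-2/3}\log n+s\lambda^2$. The assumptions of Theorem 1 give $\mu\to0$ and $\varepsilon^2=o(\mu)$.

We use the standard Kaplan–Meier expansion. If $\bar\zeta$ is the average of $\zeta$ over one half, then
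$$
\sup_{y\le0}|\hat S_C-S_C|=O_p(n^{-1/2}),\qquad \sup_{y\le0}\Big|\frac1{S_C}-\frac1{\hat S_C}+\frac{\bar\zeta}{S_C}\Big|=O_p(n^{-1}). \tag{S.4}
$$
These bounds are uniform over laws with $P(T>0)\ge1/M$. To see this, start from the identity [Fleming and Harrington (1991), Section 3.2]
$$
\frac{\hat S_C(y)}{S_C(y)}-1=-\int_{-\infty}^y\frac{\hat S_C(x-)}{S_C(x)}\,\frac{\sum_id\mathcal M_i(x)}{\sum_i\mathbf 1\{T_i\ge x\}},
$$
which is valid while the risk set is nonempty. With probability tending to one, the risk set at $0$ has size $\gtrsim n$. Also $\Lambda_C(0)\le\log M$. Lenglart's inequality then gives the first bound. By this bound and the Dvoretzky–Kiefer–Wolfowitz inequality, $n/2$ times the integrand is uniformly within $O_p(n^{-1/2})$ of the integrand defining $\zeta$. A second application of Lenglart's inequality gives the second bound.

**LEMMA S5.** *If $A$ exceeds a constant, then with probability tending to one each pilot has $\tilde K=K$ and, after relabelling, $\|\tilde F-F\|+|\tilde b-\beta|\lesssim\varepsilon$.*

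PROOF. We first approximate $F$ within the family of Step 1. Replace $G_k$ by $\lfloor qG_k\rfloor/q$, which is an average of $q$ indicators with thresholds in $(-\infty,\infty]$. Round the thresholds and the coordinates of $\beta$ to the nearest points of $\mathbb G$, and call the result $F^*$. Give $t$ the density $w$, independently of $Z$. Rounding changes each indicator with probability
$$
\lesssim\sqrt s\,n^{-2}+P(|t-\beta_k^\top Z|\ge n)\lesssim1/n.
$$
Thus $F^*$ belongs to the family, has at most $s$ nonzero slopes, and satisfies $\|F^*-F\|^2\lesssim n^{-2/3}$.

Let $\mathcal D(F^\dagger)$ be the first term of (2.3) minus its value at $F$. With $R_i$ in place of $\hat R_i$, this is an average of bounded independent variables with mean $\|F^\dagger-F\|^2$ and variance $\lesssim\|F^\dagger-F\|^2$. The same is true of the empirical squared norm $\|F^\dagger-F\|_n^2$. Restoring $\hat R_i$ changes $\mathcal D$ by at most $\frac18\|F^\dagger-F\|_n^2+O_p(1/n)$, by (S.4).

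The logarithm of the number of candidates with $|b|_0=j$ is $\lesssim q\log n+jL$. Bernstein's inequality and a union bound therefore show that, with probability tending to one, all candidates satisfy
$$
\big|\mathcal D(F^\dagger)-\|F^\dagger-F\|^2\big|\le\tfrac12\|F^\dagger-F\|^2+B\big(n^{-2/3}\log n+|b|_0L/n\big)
$$
for a constant $B$. If $A^2\ge B$, comparing $\tilde F$ with $F^*$ in (2.3) gives
$$
\tfrac12\|\tilde F-F\|^2+\mu\tilde K\le\mu K+O(\varepsilon^2).
$$
Since $\varepsilon^2=o(\mu)$, we get $\tilde K\le K$. Since $\mu\to0$, we get $\|\tilde F-F\|\to0$. Lemma S3 now gives $\tilde K=K$. The last display then gives $\|\tilde F-F\|\lesssim\varepsilon$, and Lemma S3 applies again. □

Relabelling the components only permutes the blocks of the argument of $Q$. Since the true slopes are separated, we may take both pilots to be labelled like $\beta$. Write $\xi=\nabla Q(\beta)$ and $\hat J=\nabla^2Q$.

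**LEMMA S6.** *Let $A$ be as in Lemma* S5. *Statements* (a) *and* (b) *hold with probability tending to one.*

(a) *For any given sequence $j\le2\bar s$, all unit vectors $v$ with $|v|_0\le j$ satisfy $|v^\top(\hat J-J)v|\lesssim\varepsilon+\sqrt{jL/n}$.*

(b) *There is a decomposition $\xi=\xi'+\xi''$ with the following properties. On any given nonrandom set of at most $Kd$ unit vectors, $|v^\top\xi'|\lesssim\sqrt{L/n}$. For all unit vectors with $|v|_0\le2\bar s$, $|v^\top\xi''|\lesssim\varepsilon^2+\sqrt{L/n}$.*

(c) *If $\varepsilon^2=o(n^{-1/2})$, then for nonrandom unit vectors $v$ supported on $\mathcal S$,*
$$
v^\top\xi=\frac1n\sum_{i=1}^nv^\top\psi(O_i)+o_p(n^{-1/2}).
$$

PROOF. It suffices to treat one half and then average. Condition on the other half, and suppose its pilot satisfies Lemma S5. All expectations in this proof are conditional. Put $\Delta=\tilde b-\beta$, $\tilde\rho=\rho(t;\tilde b)$, $\hat\rho=\hat\rho(t;\tilde b)$ and $\tilde\omega=\omega(t;\tilde b)$. Define
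$$
D(t)=\sum_\sigma\big|\{(\tilde F-F)*\kappa'\}(t-u_\sigma(\tilde b)\mid Z_{\sigma(0)})\big|,\qquad \Gamma=[\Delta]+\Big(\int D^2\tilde\omega\Big)^{1/2}.
$$
We have $\tilde\omega\le w(t-u_\sigma(\tilde b))$ for each $\sigma$, and $w(t)\le3w(t-x)$ for $0\le x\le1$. Hence $E\int D^2\tilde\omega\lesssim\|\tilde F-F\|^2$. Since $D$ is bounded,
$$
E\Gamma^2+E\Gamma^4\lesssim\varepsilon^2. \tag{S.5}
$$
The convolution of a bounded function with $\kappa$ has two bounded derivatives, and $w$ has bounded variation. Therefore
$$
\begin{gathered}
|v^\top X|+|v^\top\tilde X|\lesssim[v],\qquad |v^\top(\tilde X-X)|\lesssim[v](D+[\Delta]),\\
|\rho|+|\tilde\rho|\lesssim1,\qquad |\tilde\rho-\rho|+\int|\tilde\omega-\omega|\lesssim[\Delta].
\end{gathered}\tag{S.6}
$$
A U-statistic is an average of means of independent blocks [Hoeffding (1963)]. Bernstein's inequality for sub-exponential variables thus applies to $\mathbb U$, with an effective sample size of order $n$.

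(a) The Hessian is $\mathbb U\int\tilde X\tilde X^\top\tilde\omega$. By (S.5) and (S.6), the mean of its quadratic form at $v$ differs from $v^\top Jv$ by $\lesssim E[v]^2\Gamma\lesssim\varepsilon$. The kernel is $\lesssim[v]^2$, so it is sub-exponential. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of each $j$-dimensional coordinate subspace. These nets have $\exp\{O(jL)\}$ points in total, and $jL=o(n)$. This proves (a).

(b) The gradient is
$$
\mathbb U\tilde h+\mathbb U\int\tilde X(\hat\rho-\tilde\rho)\tilde\omega,\qquad\text{where }\ \tilde h=\int\tilde X(\tilde\rho-\tilde X^\top\Delta)\tilde\omega. \tag{S.7}
$$
Let $\xi'=\mathbb U\tilde h-E\tilde h$. Since $|v^\top\tilde h|\lesssim[v](1+[\Delta])$, Bernstein's inequality gives the bound on $\xi'$.

Where $\tilde\omega>0$, all the times at which the $R_i$ are evaluated are at most $0$. There, the mean of $\tilde\rho$ given the covariates is $m_F(t;\tilde b)$. Identity (2.2) gives $m_F(t;\beta)=0$ for every $t$, so $m_F(t;\tilde b)=X^\top\Delta+O([\Delta]^2)$. Hence, for every unit vector $v$,
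$$
|Ev^\top\tilde h|\lesssim E[v][\Delta]\Gamma\lesssim\varepsilon^2. \tag{S.8}
$$
The same reasoning gives $Eh=0$.

By (S.4) and the Cauchy–Schwarz inequality, the inner product of $v$ with the second term of (S.7) is at most $O_p(n^{-1/2})\{\mathbb U\int(v^\top\tilde X)^2\tilde\omega\}^{1/2}$. By (a), this is $O_p(n^{-1/2})$ uniformly over unit vectors with $|v|_0\le2\bar s$. Since $L\to\infty$, (b) follows.

(c) By (S.6), $|v^\top(\tilde h-h)|\lesssim[v]\Gamma$. Its second moment tends to zero by (S.5), and its mean is $o(n^{-1/2})$ by (S.8). The variance bound for U-statistics gives $v^\top\mathbb U(\tilde h-h)=o_p(n^{-1/2})$. The Hájek projection then shows that $v^\top\mathbb Uh$ is the average of $(K+1)v^\top E(h\mid O_0=O_i)$ over the half, up to $O_p(1/n)$.

The second term of (S.7) equals $\int_{-\infty}^0\hat\gamma\,(1/S_C-1/\hat S_C)\,dy$. Here $\hat\gamma$ is defined like $\gamma$, with $\mathbb U,\tilde X,\tilde b,\tilde\omega$ in place of $E,X,\beta,\omega$. The kernel of $v^\top\hat\gamma(y)$ is $\lesssim[v]w(y)$ in absolute value, so $v^\top\hat\gamma(y)$ has standard deviation $\lesssim w(y)/\sqrt n$. By (S.6) and the bounded variation of $\kappa$, this kernel is within $O([v]\Gamma)$ in $L^1(dy)$ of the kernel defining $v^\top\gamma$. Hence
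$$
E\int|v^\top(\hat\gamma-\gamma)|\,dy\lesssim\varepsilon+n^{-1/2}.
$$
Also $|v^\top\gamma|\lesssim w$. By (S.4), the second term of (S.7) therefore contributes $-\int_{-\infty}^0v^\top\gamma\,\bar\zeta/S_C\,dy+o_p(n^{-1/2})$. □

### S3. Proof of Theorem 1.

Lemma S5 gives $P(\hat K=K)\to1$. By Lemmas S4 and S6(a), there is a constant $c_0>0$ such that, with probability tending to one,
$$
x^\top\hat Jx\ge c_0|x|^2\qquad\text{whenever }|x|_0\le2\bar s.
$$
Put $c_1=\min\{1/M,\sqrt{c_0/M}\}$. Considering $|y|\le\lambda$ and $|y|>\lambda$ separately in (2.6) gives
$$
c_1\lambda|y|\le p_\lambda(y)+c_0y^2/4\qquad\text{for all real }y. \tag{S.9}
$$
The inequalities below hold on events whose probability tends to one.

*Part* (a). By Lemma S6(b), $\max_j|\xi_j'|\le c_1\lambda$ if $A_0$ is large. Let $x=\hat\beta-\beta$. Since $Q$ is quadratic, comparing the criterion at $\hat\beta$ and at $\beta$ gives
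$$
\frac{c_0}2|x|^2\le c_1\lambda\sum_j|x_j|+|x^\top\xi''|+Ms\lambda^2-\sum_{j\notin\mathcal S}p_\lambda(x_j).
$$
Apply (S.9) off $\mathcal S$ and the Cauchy–Schwarz inequality on $\mathcal S$. Since $\varepsilon^2+\sqrt{L/n}\lesssim\sqrt s\lambda$ for large $n$, we get $|x|^2\lesssim\sqrt s\lambda|x|+s\lambda^2$. This proves (a).

*Part* (b)(i). Let $b^\circ$ minimize $Q$ over vectors supported on $\mathcal S$, and put $x^\circ=b^\circ-\beta$. By Lemma S6(b), $|x^\circ|\le|\xi_{\mathcal S}|/c_0\lesssim\varepsilon$. Let $g=(\hat J-J)x^\circ$. Lemma S6(a), with sparsity $s+1$, gives $|g_{\mathcal S\cup\{j\}}|\lesssim\varepsilon^2$ for all $j$. The gradient $\nabla Q(b^\circ)=\xi+Jx^\circ+g$ vanishes on $\mathcal S$. Therefore
$$
x^\circ_{\mathcal S}=-J_{\mathcal{SS}}^{-1}(\xi+g)_{\mathcal S},\qquad
\nabla_jQ(b^\circ)=(\xi+g)_j-J_{j\mathcal S}J_{\mathcal{SS}}^{-1}(\xi+g)_{\mathcal S}\quad(j\notin\mathcal S). \tag{S.10}
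$$
Each of these $Kd$ numbers has the form $v^\top(\xi+g)$. The vector $v$ is nonrandom, is supported on some $\mathcal S\cup\{j\}$, and has $|v|\lesssim1$ by Lemma S4. By Lemma S6(b), all these numbers are $\lesssim\sqrt{L/n}+\varepsilon^2$ in absolute value. The assumption $s^2L=o(n)$ gives $\varepsilon^2=o(\sqrt{L/n})$. For large $A_0$, it follows that
$$
\max_{j\in\mathcal S}|x_j^\circ|\le c_1\lambda,\qquad \max_{j\notin\mathcal S}|\nabla_jQ(b^\circ)|\le c_1\lambda.
$$
In particular, $|b_j^\circ|\ge(A_1-1)\lambda$ on $\mathcal S$.

Take any $b$ with $|b|_0\le\bar s$, and let $x=b-b^\circ$. The penalized criterion at $b$ exceeds its value at $b^\circ$ by at least
$$
\sum_{j\notin\mathcal S}\Big\{\frac{c_0}2x_j^2-c_1\lambda|x_j|+p_\lambda(x_j)\Big\}+\sum_{j\in\mathcal S}\Big\{\frac{c_0}2x_j^2+p_\lambda(b_j)-p_\lambda(b_j^\circ)\Big\}.
$$
Every summand is at least $c_0x_j^2/4$. Off $\mathcal S$, this is (S.9). On $\mathcal S$, the two penalties are equal if $|b_j|\ge M\lambda$. Otherwise $|x_j|\ge(A_1-1-M)\lambda$, so that $c_0x_j^2/4\ge M\lambda^2$ for large $A_1$. Hence $b^\circ$ is the unique global minimizer, and its support is $\mathcal S$.

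*Part* (b)(ii). Now $\varepsilon^2=o(n^{-1/2})$. Expansion (2.7) follows from $\hat\beta=b^\circ$, (S.10) and Lemma S6(c).

Let $v$ be $J_{\mathcal{SS}}^{-1}a$ extended by zeros, and put $f=v^\top\psi$. Both $h$ and $\zeta$ are centred, so $Ef=0$. Since $\zeta$ is bounded on $(-\infty,0]$,
$$
|f|\lesssim1+\sum_k|v_k^\top Z|.
$$
Thus $Ef^4\lesssim1$. If $\tau>0$, the limit law follows from Lyapunov's theorem. If $\tau=0$, it follows from Chebyshev's inequality.

It remains to bound $\tau_n^2=Ef^2$ from below. Fix $n$ and extend $a$ by zeros. Let $P_\theta$ be the law of $O$ with slopes $\beta+\theta a$ and everything else unchanged. The process $\mathcal M$ is still a martingale under $P_\theta$, so $E_\theta\zeta=0$.

The symmetric kernel $h$ is a sum of $K+1$ terms, each of which depends on the covariates and on a single $T_i$. Hence $E_\theta\psi$ equals the mean of $h$ when all $K+1$ subjects follow $P_\theta$. By (2.2) for the perturbed model and Taylor's formula, this mean is $-\theta Ja+O(\theta^2)$. Therefore $E_\theta f=-\theta+O(\theta^2)$.

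The bound on the Fisher information makes the squared Hellinger distance between $P_\theta$ and $P_0$ at most a constant times $\theta^2$. This is true even with the label and the failure time observed. By the Cauchy–Schwarz inequality,
$$
(E_\theta f)^2\lesssim\theta^2(E_\theta f^2+Ef^2).
$$
As $\theta\to0$, $P_\theta\to P_0$ in total variation, and the envelope of $f$ has a law free of $\theta$. So $E_\theta f^2\to Ef^2$, and we conclude that $Ef^2\gtrsim1$. □

### S4. Proof of Proposition 1.

Let $\mathcal O$ be the open set in the statement. The law of the data determines $S_C$ on $(-\infty,t^*)$. It therefore determines $F(t\mid z)$ almost everywhere on $(-\infty,t^*)\times\mathcal O$, where the invisible components contribute zero.

Suppose two models give the same law, and that $\beta_k$ is a visible slope of the first but not of the second. By visibility, there are $z^*\in\mathcal O$ and a real $a$ with $G_k((-\infty,a))>0$ and $a+\beta_k^\top z^*<t^*$. Substitute $z=z^*+\eta x$ and $y=t-\beta_k^\top z$, with $\eta>0$ small.

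The difference between the visible parts of the two models vanishes for almost all $y<a$ and $x\in[-1,1]^d$. It has the form in Lemma S2(a), with $f_0=G_k$ and all $a_i\ne0$. By adding a zero term we may assume that $m\ge1$. That lemma gives $\int\varphi^{(m-1)}dG_k=0$ for every $\varphi\in C_c^\infty(-\infty,a)$, which contradicts Lemma S1. □
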